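\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Two-Fifths Law for the Finite State Markov Wiretap Channel with Delayed State Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the finite state Markov wiretap channel (FSM-WC) of Dai, Ma and Luo, the receiver and the eavesdropper both know a Markov state, which reaches the transmitter after a delay $d\geq 1$. Multiplexing wiretap codes according to the last known state gives a secrecy rate $\Gamma$ that is optimal for degraded channels. In this paper, we determine how far $\Gamma$ can be from optimal in general. For finite alphabets and feedback of the state alone, we prove that the weak secrecy capacity satisfies
$C_s\leq \Gamma+\frac{2}{5}(\log|\mathcal{X}|-\Gamma)$ and $C_s\leq \Gamma+\frac{2d}{2d+1}(C-\Gamma)$,
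where $\mathcal{X}$ is the input alphabet and $C$ is the capacity without secrecy. For every delay and every input alphabet size, each constant is attained by an explicit erasure channel. When the receiver's output is also fed back, the corresponding rate of Dai, Ma and Luo is at least half of the secrecy capacity, and examples with growing delay show that one half is best possible. A two-state channel and a scalar Gaussian fading channel illustrate the results.
\end{abstract}

\section{Introduction}

\subsection*{A. The finite state Markov channel}

The finite state Markov channel is a standard model of time-varying fading \cite{GV}. Viswanathan \cite{Vis} found its capacity $C$ when the receiver knows the state and returns it to the transmitter after a delay $d$. The optimal scheme keeps one codebook for each state, and at time $i$ it reads from the codebook indexed by $S_{i-d}$. Thus the feedback serves only to predict the current state.

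With two receivers, old states have a second use, because they tell the transmitter who has heard what. Maddah-Ali and Tse \cite{MAT} showed that this helps even when prediction is impossible. Jafar \cite{Jaf} showed that correlation between successive states can help even when the transmitter never learns them.

\subsection*{B. The wiretap channel}

The secrecy capacity of the memoryless wiretap channel was found by Wyner \cite{Wy} in the degraded case and by Csisz\'ar and K\"orner \cite{CK} in general. Ahlswede and Cai \cite{AC} used output feedback to generate a key, and Bassi et al. \cite{BPS} treated generalized feedback.

Dai, Ma and Luo \cite{DML} added an eavesdropper to Viswanathan's model; see \cite{DMX} for a multiple-access version. By multiplexing wiretap codes, they obtained a secrecy rate $\Gamma$ with state feedback and a rate $\Gamma^f$ with state and output feedback. They proved that both rates are optimal for degraded channels. For general channels, their inner and outer bounds differ.

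Results on particular channels with independent states show that $\Gamma$ can be beaten. Yang et al. \cite{YKPS} found the secure degrees of freedom of multi-antenna channels with symmetric fading and delayed state information; see also \cite{LA}. With two transmit antennas and single-antenna receivers, the feedback raises this number from $0$ to $2/3$, which is one third of the input dimension. Czap et al. \cite{CPFD} found the secrecy capacity of independent erasure channels with state feedback, which can also be positive when $\Gamma=0$. These works do not say how large the improvement can be over all channels, Markov chains and delays.

\subsection*{C. Contributions and Organization}

We answer this question for finite alphabets, with the state known to both receivers and with the weak secrecy criterion of \cite{DML}.
\begin{itemize}
\item First, with only state feedback, no scheme exceeds $\Gamma$ by more than $\frac25(\log|\mathcal{X}|-\Gamma)$. The constant $2/5$ is attained for every delay and every input alphabet size.

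\item Second, with only state feedback, the rate lost to secrecy is at least $(C-\Gamma)/(2d+1)$. The factor $2d+1$ is attained for every $d$. Both results extend to sharp bounds on rate-equivocation pairs.

\item Third, with state and output feedback, no scheme exceeds $2\Gamma^f$, and the factor $2$ is approached by channels with growing delay.
\end{itemize}

Section \ref{s2} contains the definitions and the main results. Section \ref{s3} treats a two-state channel and extends the two-fifths law to scalar Gaussian fading. Section \ref{s4} concludes, and the appendices hold the main proofs.

\section{Notations, Definitions and the Main Results}\label{s2}

\emph{Notations:} We write $X^j=(X_1,\ldots,X_j)$, which is empty for $j\leq 0$, and $[x]^+=\max\{x,0\}$. Logarithms have base $2$. Alphabets are finite except in Subsection \ref{s3b}, and $d\geq 1$ throughout.

\emph{Definitions of the model:}
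\begin{itemize}
\item The state $\{S_i\}$ is a stationary, irreducible and aperiodic Markov chain with transition matrix $K$ and stationary law $\pi$. The outputs $Y_i$ of the receiver and $Z_i$ of the eavesdropper are drawn from $P_{YZ|XS}(\cdot|X_i,S_i)$ with fresh noise. The chain, the noise, the uniform message $W$ and the transmitter's private randomness $\Omega$ are independent.

\item With only state feedback, $X_i=f_i(W,\Omega,S^{i-d})$. With state and output feedback, $X_i=f_i(W,\Omega,S^{i-d},Y^{i-d})$. The receiver decodes from $(Y^N,S^N)$ with average error probability $P_e$.

\item A pair $(R,R_e)$ with $0\leq R_e\leq R$ is achievable if, for every $\epsilon>0$, some code has
\[
\tfrac1N H(W)\geq R-\epsilon,\qquad \tfrac1N H(W|Z^N,S^N)\geq R_e-\epsilon,\qquad P_e\leq\epsilon .
\]
With only state feedback, $\mathcal{R}$ is the set of achievable pairs, and $C_s$ is the largest $R$ with $(R,R)\in\mathcal{R}$. The secrecy capacity with state and output feedback is denoted by $C_s^f$.

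\item Let $\mathcal{P}$ be the set of laws
\[
\pi(\tilde s)K^d(\tilde s,s)P(u,v,x|\tilde s)P_{YZ|XS}(y,z|x,s)
\]
in which $U$ is a function of $V$. Put $D=I(V;Y|U,S,\tilde S)-I(V;Z|U,S,\tilde S)$, and define
\begin{align*}
C&=\max_{\mathcal{P}} I(X;Y|S,\tilde S),\qquad\qquad \Gamma=\sup_{\mathcal{P}} D,\\
\Gamma^f&=\sup_{\mathcal{P}}\min\big\{I(V;Y|S,\tilde S),\ [D]^+ +H(Y|V,Z,S,\tilde S)\big\}.
\end{align*}
Here $C$ is the capacity found in \cite{Vis}, while $\Gamma$ and $\Gamma^f$ are the secrecy rates given by Theorems 1 and 3 of \cite{DML}.
\end{itemize}

\emph{\textbf{Main results on the gain relative to the input alphabet:}}

\begin{theorem}\label{T1}
For every FSM-WC with only state feedback, each $(R,R_e)\in\mathcal{R}$ satisfies
\begin{align}
R+4R_e&\leq 2\log|\mathcal{X}|+3\Gamma,\label{e1}\\
R+R_e&\leq \log|\mathcal{X}|+\Gamma.\label{e2}
\end{align}
In particular, $C_s\leq \Gamma+\frac25(\log|\mathcal{X}|-\Gamma)$.
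\end{theorem}

\begin{IEEEproof}
The argument has two steps.
\begin{itemize}
\item Recent outputs may be correlated with $S_i$ given $S_{i-d}$, so they cannot serve as auxiliary variables in $\mathcal{P}$. Past inputs can. We therefore condition on past inputs, as in the chain-rule proof of Shearer's inequality \cite{CGFS}, and obtain four single-letter bounds.
\item A weighted sum of these bounds leaves $2H(X)$ and three differences of mutual informations, each at most $\Gamma$.
\end{itemize}
Appendix \ref{aA} gives the full proof.
\end{IEEEproof}

\begin{theorem}\label{T2}
Let $q\geq2$, $d\geq1$ and $0\leq\gamma<1$. Let $(r,r_e)$ lie on the broken line from $(\frac25,\frac25)$ through $(\frac23,\frac13)$ to $(1,0)$. There is an FSM-WC with $|\mathcal{X}|=q$ and delay $d$ such that $\Gamma=\gamma\log q$ and
\[
\big(\Gamma+r(\log q-\Gamma),\ \Gamma+r_e(\log q-\Gamma)\big)\in\mathcal{R}.
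\]
In particular, some such channel has $C_s=\Gamma+\frac25(\log q-\Gamma)$.
\end{theorem}

\begin{IEEEproof}
We outline the case $\gamma=0$, $r=r_e=2/5$. On average, one slot in five is heard by both parties. Each of the other four is heard by exactly one party, chosen by a fair coin.
\begin{itemize}
\item Two of these four slots carry random symbols. One reaches the receiver and becomes a key.
\item The other two carry encrypted data. One reaches the receiver, and its key can be reused. One is overheard, which spends a key.
\item The public slot repeats the overheard symbol. Thus five slots deliver two secret symbols.
\end{itemize}
The three phases follow \cite{YKPS,CPFD}, and the reuse of keys is from \cite{CPFD}. Appendix \ref{aB} gives the full proof.
\end{IEEEproof}

\begin{remark}
We make two comments on Theorems \ref{T1} and \ref{T2}.
\begin{itemize}
\item The pairs in Theorem \ref{T2} form the whole upper boundary of (\ref{e1}) and (\ref{e2}) in the range $R_e\leq R\leq\log|\mathcal{X}|$. Hence these inequalities cannot be tightened in terms of $\Gamma$, $|\mathcal{X}|$ and $d$.
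\item Theorem \ref{T1} does not follow from the outer bound in \cite[Theorem 2]{DML}. Suppose independent fair coins send each input bit to exactly one party. Then $\Gamma=0$, but that bound permits the secrecy rate $1/2$, because its $V$ may depend on $S$.
\end{itemize}
\end{remark}

\emph{\textbf{Main results on the gain relative to the capacity:}}

\begin{theorem}\label{T3}
For every FSM-WC with only state feedback and delay $d$, each $(R,R_e)\in\mathcal{R}$ satisfies
\begin{equation}\label{e3}
d(C-R)+(d+1)(C-R_e)\geq C-\Gamma .
\end{equation}
In particular, $C_s\leq\Gamma+\frac{2d}{2d+1}(C-\Gamma)$.
\end{theorem}

\begin{IEEEproof}
The argument has two steps.
\begin{itemize}
\item At time $i$, we condition on $Z^{i-d}$. The secrecy in excess of $\Gamma$ is then charged to the leakage and to the rate that the receiver loses to the encoder's randomness.
\item These charges telescope along each of the $d$ residue classes of time.
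\end{itemize}
Appendix \ref{aC} gives the full proof.
\end{IEEEproof}

\begin{theorem}\label{T4}
Let $q\geq2$, $d\geq1$ and $0\leq\gamma<1$. Let $(r,r_e)$ lie on the segment from $(\frac{2d}{2d+1},\frac{2d}{2d+1})$ to $(1,\frac{d}{d+1})$. There is an FSM-WC with $|\mathcal{X}|=q$ and delay $d$ such that $C>0$, $\Gamma=\gamma C$ and
\[
\big(\Gamma+r(C-\Gamma),\ \Gamma+r_e(C-\Gamma)\big)\in\mathcal{R}.
\]
In particular, some such channel has $C_s=\Gamma+\frac{2d}{2d+1}(C-\Gamma)$.
\end{theorem}

\begin{IEEEproof}
We use blocks of $d$ slots in which either one party hears the whole block or the other hears a single slot. Slot by slot the two parties look alike, so these blocks add nothing to $\Gamma$. As in blind interference alignment \cite{Jaf}, a repeated symbol occupies only one dimension at the party who hears the whole block. Appendix \ref{aD} gives the full proof.
\end{IEEEproof}

\begin{remark}
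We make two comments on Theorems \ref{T3} and \ref{T4}.
\begin{itemize}
\item For $d=1$ and $\Gamma=0$, the bound is $C_s\leq\frac23C$. The ratio $2/3$ occurs in \cite{YKPS}, and in \cite{CPFD} as a common erasure probability tends to one. Theorem \ref{T3} shows that no channel does better at unit delay. Theorem \ref{T4} shows that channels with memory do better at every longer delay.
\item If $C_s=C$, then $\Gamma=C$. Thus state feedback gives secrecy at full capacity only when multiplexing already does so.
\end{itemize}
\end{remark}

\emph{\textbf{Main result with output feedback:}}

\begin{theorem}\label{T5}
Every FSM-WC satisfies $C_s^f\leq2\Gamma^f$. For every $d\geq1$, some binary-input FSM-WC with delay $d$ has $C_s^f\geq\frac{4d}{2d+1}\Gamma^f>0$.
\end{theorem}

\begin{IEEEproof}
The upper bound compares the converse of \cite{AC,DML} with time sharing between key generation and transmission. The example comes from Theorem \ref{T4}. Appendix \ref{aE} gives the full proof.
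\end{IEEEproof}

\section{Two Special Cases with Only Delayed State Feedback}\label{s3}

\subsection{Secrecy Capacity for a Non-Degraded Two-State Channel}

The numerical examples of \cite{DML} use a chain on $\{G,B\}$ that changes state with probability $(1-u)/2$, where $0\leq u<1$ measures the memory. This chain already suffices to attain $2/5$. Let $X=(X^{(0)},\ldots,X^{(4)})\in\{0,1\}^5$, and set
\[
(Y,Z)=(X,X^{(0)})\ \text{ in state }G,\qquad (Y,Z)=(X^{(0)},X)\ \text{ in state }B .
\]

\begin{theorem}\label{T6}
For every $d\geq1$ and $0\leq u<1$, this channel has $\Gamma=2u^d$ and $C_s=2$.
\end{theorem}

\begin{IEEEproof}
We have $K^d(G,G)=(1+u^d)/2$. Given $\tilde S=G$, the difference $D$ equals $u^dI(V;X|U,X^{(0)},\tilde S=G)$, whose maximum is $4u^d$. Given $\tilde S=B$, its maximum is $0$. Hence $\Gamma=2u^d$.

\emph{(Converse part:)} The term $I(X_i;Y_i|Z_i)$ is at most $4$ in state $G$ and is $0$ in state $B$. So (\ref{a1}) in Appendix \ref{aA}, with $G_i=Z_i$, gives $C_s\leq2$.

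\emph{(Direct part:)} Apply the scheme of Appendix \ref{aB} with $q=2$ and $k=1$, treating each channel use as five blocks. Coordinate $0$ is a public block, coordinates $1,2$ are key blocks, and coordinates $3,4$ are data blocks. Properties (P1) and (P2) of that appendix hold with $a=0$ and $b=m=c=1/5$ per coordinate. This gives two secret bits per channel use.
\end{IEEEproof}

For $u=0$, Theorem \ref{T1} holds with equality. For $u>0$, the multiplexing rate decays exponentially in the delay, while the secrecy capacity does not change.

\subsection{The Two-Fifths Law for the Scalar Gaussian Fading Channel}\label{s3b}

Let $Y_i=g(S_i)X_i+\xi_i$ and $Z_i=h(S_i)X_i+\zeta_i$, with independent real standard Gaussian noises and the constraint $\frac1N\sum_iE[X_i^2]\leq P$. After rescaling the input, we may assume $|g|,|h|\leq1$. Define $\Gamma(P)$ like $\Gamma$, with $E[X^2]\leq P$ and arbitrary auxiliary alphabets. It is nondecreasing, and it is concave because a time-sharing variable can be included in $U$.

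\begin{theorem}\label{T7}
With only state feedback, every such channel satisfies
\[
C_s(P)\leq\tfrac35\Gamma(P)+\tfrac15\log(1+2P).
\]
For every $d\geq1$, some such channel has $\Gamma(P)=0$ for all $P$ and $C_s(P)/\log P\rightarrow1/5$ as $P\rightarrow\infty$.
\end{theorem}

\begin{IEEEproof}
\emph{(Converse part:)} We follow Appendix \ref{aA} and condition everything on the states. Let $O_i=(X_i+\xi_i',X_i+\zeta_i')$, with independent standard Gaussian noises. We may generate $Y_i$ from the first component and $Z_i$ from the second, by scaling and adding independent noise. Lemma \ref{L1} holds with $O^{i-1}$ added to $T_i$ and with $\Gamma(E[X_i^2])$ in place of $\Gamma$.

Take $U_i=O^{i-1}$ and $V_i=(W,O^{i-1})$. Then (\ref{a1}) and (\ref{a4}) hold as before, while (\ref{a2}) and (\ref{a3}) become
\begin{align*}
&H(W|Z^N)-\eta\leq I(X^N;O^N|Z^N)\leq\sum_i I(X_i;O_i|Z_i,U_i),\\
&H(W)\geq I(W;O^N)=\sum_i\big[I(X_i;O_i|U_i)-I(X_i;O_i|V_i)\big].
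\end{align*}
Thus each $H(X_i|\cdot)$ is replaced by the finite quantity $I(X_i;O_i|\cdot)$.

Lemma \ref{L2} uses two properties of $H(X|\cdot)$. Further conditioning on $Z$ or on $(Y,Z)$ lowers it by the corresponding mutual information with $X$, and further conditioning on $U$ or $V$ does not raise it. Both properties hold for $I(X;O|\cdot)$, since $V\rightarrow X\rightarrow O\rightarrow(Y,Z)$. Therefore
\[
H(W)+4H(W|Z^N)\leq\sum_i\big[2I(X_i;O_i)+3\Gamma(E[X_i^2])\big]+6\eta .
\]
The claim follows from $I(X_i;O_i)\leq\frac12\log(1+2E[X_i^2])$ and Jensen's inequality.

\emph{(Direct part:)} Take the chain of Appendix \ref{aB} with $k=1$, $a=0$ and $b=m=c=1/5$. A party has gain $1$ in the slots it hears and gain $0$ otherwise. Given $\tilde S$, the two gains have the same law, so $\Gamma(P)=0$.

Fix a small $\delta>0$ and choose $\sigma$ with $\Pr\{|\xi_i|\geq\sigma/2\}\leq\delta$. Represent $\mathbb{Z}_q$ by points of spacing $\sigma$ in $[-\sqrt P,\sqrt P]$, so that $\log q=\frac12\log P-O(1)$. Run the scheme of Appendix \ref{aB} on $n=\lfloor 2N/5\rfloor$ data symbols, and let the receiver round its outputs. The eavesdropper sees a noisy version of its discrete observation. So the leakage bound (\ref{b1}), which holds for any law of the data, still applies.

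Each data symbol is decoded from at most two slots. The number of wrong symbols is therefore at most $\sum_i t_i\mathbf{1}\{|\xi_i|\geq\sigma/2\}$, where the weights $t_i$ depend only on the states and $\sum_it_i\leq2n$. Each use of a key spends it with probability $1/2$, independently of earlier blocks. Hence $\max_it_i=O(\log N)$ with probability tending to one. By Chebyshev's inequality, at most $3\delta n$ symbols are wrong with probability tending to one.

Let the data be a codeword of a code with minimum distance above $6\delta n$. A greedy choice gives at least $q^{(1-6\delta)n}2^{-n}$ codewords. Thus $C_s(P)\geq\frac25((1-6\delta)\log q-1)$. Let $P\rightarrow\infty$ and then $\delta\rightarrow0$.
\end{IEEEproof}

\section{Conclusions}\label{s4}

We have found the largest possible improvement on the secrecy rates of \cite{DML} for finite alphabets. With only state feedback, it is exactly $2/5$ of the distance from $\Gamma$ to $\log|\mathcal{X}|$, and exactly $2d/(2d+1)$ of the distance from $\Gamma$ to $C$. With output feedback, the supremum of $C_s^f/\Gamma^f$ over channels and delays is $2$.

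These are worst-case statements, and they do not give the secrecy capacity of every non-degraded channel. For a fixed delay, we have shown only that the supremum of $C_s^f/\Gamma^f$ lies between $4d/(2d+1)$ and $2$.

\appendices

\section{Proof of Theorem \ref{T1}}\label{aA}

\subsection*{A. Preliminaries}

With only state feedback, the error probability, the equivocation, $C$ and $\Gamma$ depend on the channel only through $P_{Y|XS}$ and $P_{Z|XS}$. We may therefore assume $P_{YZ|XS}=P_{Y|XS}P_{Z|XS}$.

Extend the stationary chain back to time $1-d$, and put $\mathbf{S}_j=(S_{1-d},\ldots,S_j)$ and $\mathbf{S}=\mathbf{S}_N$. Given $S^N$, the added states are independent of $(W,X^N,Y^N,Z^N)$, so they do not change the equivocation.

\begin{lemma}\label{L1}
Let $F$ and $G$ be functions of $T_i=(W,X^i,Y^{i-d},Z^{i-d})$. Then
\[
I(F;Y_i|G,\mathbf{S})-I(F;Z_i|G,\mathbf{S})\leq\Gamma,\qquad I(X_i;Y_i|\mathbf{S})\leq C .
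\]
\end{lemma}

\begin{IEEEproof}
The tuple $T_i$ is a function of $\mathbf{S}_{i-d}$ and of randomness independent of $\mathbf{S}$. Hence the law of $(T_i,Y_i,Z_i)$ given $\mathbf{S}$ depends only on $(\mathbf{S}_{i-d},S_i)$, and we may condition on this pair instead of $\mathbf{S}$. The Markov property also gives $(T_i,\mathbf{S}_{i-d})\rightarrow S_{i-d}\rightarrow S_i$.

Thus $\tilde S=S_{i-d}$, $S=S_i$, $U=(G,\mathbf{S}_{i-d})$ and $V=(F,U)$, together with $(X_i,Y_i,Z_i)$, have a law in $\mathcal{P}$. Its value of $D$ is the difference in the lemma. Finally, $I(X_i;Y_i|\mathbf{S})\leq H(Y_i|S_i,S_{i-d})-H(Y_i|X_i,S_i)\leq C$.
\end{IEEEproof}

\begin{lemma}\label{L2}
Suppose $U\rightarrow V\rightarrow X\rightarrow(Y,Z)$ and $Y\rightarrow X\rightarrow Z$. Put
\[
D_0=I(X;Y)-I(X;Z),\quad D_1=I(X;Y|U)-I(X;Z|U),\quad D_2=I(V;Y)-I(V;Z).
\]
Then
\[
2I(X;Y|Z)+2H(X|Z,U)-H(X|U)+H(X|V)+2I(V;Y)\leq2H(X)+D_0+D_1+D_2 .
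\]
\end{lemma}

\begin{IEEEproof}
Let $e=H(X|Y,Z)$. For $T\in\{U,V\}$, the outputs are independent given $(X,T)$, so
\[
H(X|T)=I(X;Y,Z|T)+H(X|Y,Z,T)\leq I(X;Y|T)+I(X;Z|T)+e .
\]
The case $T=U$ gives
\[
2H(X|Z,U)-H(X|U)=H(X|U)-2I(X;Z|U)\leq D_1+e .
\]
The case $T=V$, with $2I(V;Y)=I(V;Y)+I(V;Z)+D_2$, gives
\[
H(X|V)+2I(V;Y)\leq I(X;Y)+I(X;Z)+D_2+e=2I(X;Z)+D_0+D_2+e .
\]
Add the last two displays and use $I(X;Z)+I(X;Y|Z)+e=H(X)$.
\end{IEEEproof}

\subsection*{B. Four bounds and their combination}

In the rest of this appendix and in Appendix \ref{aC}, every entropy and mutual information is conditioned on $\mathbf{S}$, which we omit from the notation. Given $\mathbf{S}$, the input $X^N$ is a function of $(W,\Omega)$. The outputs are then obtained from $X^N$ through two independent memoryless channels.

Let $\eta=H(W|Y^N)$. By Fano's inequality, $\eta/N\rightarrow0$ as $P_e\rightarrow0$. We have
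\[
H(W|Z^N)-\eta\leq I(W;Y^N|Z^N)\leq I(X^N;Y^N|Z^N)=H(Y^N|Z^N)-\sum_iH(Y_i|X_i).
\]
Hence, for any functions $G_i$ of $Z^N$,
\begin{equation}\label{a1}
H(W|Z^N)-\eta\leq\sum_iI(X_i;Y_i|G_i).
\end{equation}
Put $U_i=X^{i-1}$ and $V_i=(W,X^{i-1})$. Since $I(X^N;Y^N|Z^N)\leq H(X^N|Z^N)$, the chain rule gives
\begin{equation}\label{a2}
H(W|Z^N)-\eta\leq\sum_iH(X_i|Z_i,U_i).
\end{equation}
The entropy of the message is bounded on both sides:
\begin{align}
H(W)&\geq I(W;X^N)=\sum_i\big[H(X_i|U_i)-H(X_i|V_i)\big],\label{a3}\\
H(W)-\eta&=I(W;Y^N)\leq\sum_iI(W,Y^{i-1};Y_i)\leq\sum_iI(V_i;Y_i).\label{a4}
\end{align}
The last step uses $(W,Y^{i-1})\rightarrow V_i\rightarrow Y_i$.

Add twice (\ref{a1}) with $G_i=Z_i$, twice (\ref{a2}) and twice (\ref{a4}), and subtract (\ref{a3}). The $i$-th term on the right is the left side of Lemma \ref{L2}. Apply that lemma for each value of $\mathbf{S}$, and average.

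By Lemma \ref{L1}, the averages of $D_0$, $D_1$ and $D_2$ are each at most $\Gamma$. Here $(F,G)$ is $(X_i,\emptyset)$, $(X_i,U_i)$ and $(V_i,\emptyset)$, respectively. Therefore
\[
H(W)+4H(W|Z^N)\leq N(2\log|\mathcal{X}|+3\Gamma)+6\eta,
\]
which proves (\ref{e1}).

For (\ref{e2}), add (\ref{a1}) with $G_i=Z_i$ to (\ref{a4}). The $i$-th term is at most
\[
I(X_i;Y_i|Z_i)+I(X_i;Y_i)\leq H(X_i)-I(X_i;Z_i)+I(X_i;Y_i)\leq\log|\mathcal{X}|+\Gamma .
\]
This proves Theorem \ref{T1}.

\section{Proof of Theorem \ref{T2}}\label{aB}

We build a family of channels that also serves for Theorems \ref{T4} and \ref{T5}.

\subsection*{A. Construction of the channel}

Let $\mathcal{X}=\mathbb{Z}_q$. Fix an integer $1\leq k\leq d$ and real numbers with
\begin{equation}\label{b0}
a\geq0,\qquad 0\leq b\leq m\leq c,\qquad c>0,\qquad a+k(k+1)(b+m)+c=1 .
\end{equation}
Time is cut into blocks. Their types are i.i.d., with probabilities proportional to the weights below. Each key block and each data block has an independent label $J$, uniform on $\{0,\ldots,k\}$.

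\begin{center}
\begin{tabular}{lccl}
\hline
Type & Length & Weight & Who hears the input\\
\hline
private & $1$ & $a$ & the receiver\\
public & $1$ & $c$ & both parties\\
key & $k$ & $(k+1)b$ & $J=0$: the receiver hears all $k$ slots\\
 & & & $J\geq1$: the eavesdropper hears slot $J$\\
data & $k$ & $(k+1)m$ & $J=0$: the eavesdropper hears all $k$ slots\\
 & & & $J\geq1$: the receiver hears slot $J$\\
\hline
\end{tabular}
\end{center}

A party that hears a slot gets $X_i$, and otherwise it gets an erasure symbol. The state lists the type and label of the current block, the position within it, and the types of the next $d$ blocks. Types of weight zero are omitted. This is a finite irreducible Markov chain, which we take to be stationary. It is aperiodic because the all-public state has a self-loop.

\begin{lemma}\label{L3}
This channel has $\Gamma=a\log q$ and $C=(a+kb+km+c)\log q$. Moreover,
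\[
(C-b\log q,\ C-c\log q)\in\mathcal{R}.
\]
\end{lemma}

We first compute $\Gamma$ and $C$. The state $S_{i-d}$ determines the type of the block containing slot $i$ and the position of that slot. Since $k\leq d$, this block starts after time $i-d$, so its label is uniform given $S_{i-d}$. Thus, given $\tilde S$, each party hears a slot of a key or data block with probability $1/(k+1)$. Such slots make up a fraction $k(k+1)(b+m)$ of the time, which gives $C$.

Given $\tilde S=\tilde s$, the difference $D$ is $I(V;X|U,\tilde S=\tilde s)$ times the difference of the two hearing probabilities. It vanishes outside private blocks, and its maximum in a private block is $\log q$. This gives $\Gamma$.

The achievability proof uses only $b\leq m\leq c$, $c>0$ and the following two properties.
\begin{itemize}
\item[(P1)] After a bounded initial period, in which it sends zeros, the transmitter knows the type of each block when the block starts. At any time, a bounded number of blocks are awaiting the feedback of their labels.
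\item[(P2)] Up to time $t$, there are $at$ private blocks, $ct$ public blocks, $bt$ key blocks heard by the receiver, $kmt$ data blocks heard by the receiver and $mt$ data blocks heard by the eavesdropper. Almost surely, the errors in these counts are $o(N)$ uniformly in $t\leq N$.
\end{itemize}
Property (P2) follows from the ergodic theorem and the normalization in (\ref{b0}).

\subsection*{B. Encoding scheme}

Let $\rho=a+(k-1)b+km+c$ and $n=\lfloor\rho N\rfloor$. The message consists of data symbols $w_1,\ldots,w_n\in\mathbb{Z}_q$, and we set $w_j=0$ for $j>n$. The transmitter keeps a stock of data symbols, from which it always takes those of lowest index. It also keeps a pool of keys and a queue, both initially empty. For $N$ slots it acts as follows, with addition modulo $q$.
\begin{itemize}
\item \textbf{Private block.} Send one symbol from the stock.

\item \textbf{Key block.} Draw a fresh uniform $\kappa\in\mathbb{Z}_q$, take $v_1,\ldots,v_{k-1}$ from the stock, and send $(\kappa,\kappa+v_1,\ldots,\kappa+v_{k-1})$. If the feedback shows that the receiver heard the block, put $\kappa$ in the pool. Otherwise discard $\kappa$ and return the $v_j$ to the stock.

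\item \textbf{Data block.} Take $v$ from the stock and $\kappa$ from the pool, and send $v+\kappa$ in all $k$ slots. If the pool is empty, send $v$ unencrypted. If the feedback shows that the receiver heard the block, return the key, if any, to the pool. Otherwise the key is spent, and the transmitted symbol joins the queue.

\item \textbf{Public block.} Send and remove the first symbol of the queue. If the queue is empty, send a symbol from the stock unencrypted.
\end{itemize}
Then $\lceil\epsilon N\rceil$ more slots are used. Their public blocks carry, unencrypted, the message symbols not yet delivered. All other inputs in these slots are zero.

\subsection*{C. Decoding scheme}

The indices of the symbols and keys used in every block are functions of the states, so the receiver knows them. It also knows the value of every key that enters the pool. Hence each private block, public block and received data block delivers one new data symbol, and each received key block delivers $k-1$. By (P2), the first $N$ slots deliver $\rho N-o(N)$ symbols.

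Let $t\leq N$ be the last time at which the queue is empty. Every later public block serves the queue, so its length at time $N$ is at most $(m-c)(N-t)+o(N)\leq o(N)$.

The symbols ever taken from the stock form an initial segment of $w_1,w_2,\ldots$. Those not delivered are queued, awaiting feedback, or returned to the stock. The last two groups have bounded total size, because an unused symbol is taken only when no returned one is available. So only $o(N)$ message symbols are missing at time $N$. Since $c>0$, the extra slots deliver them with probability tending to one.

\subsection*{D. Equivocation analysis}

Fix the states. Apart from exact repetitions, each symbol heard by the eavesdropper in the first $N$ slots is one of the following:
\begin{itemize}
\item a single symbol of a key block, masked by a $\kappa$ that is then discarded;
\item a symbol $v+\kappa$ of a data block, whose key is then spent;
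\item an unencrypted data symbol or an initial zero.
\end{itemize}
Distinct symbols of the first two kinds have distinct independent masks. They are therefore jointly uniform and independent of the data. If $A$ is the number of unencrypted data symbols that the eavesdropper hears in these slots, then for any law of the data,
\begin{equation}\label{b1}
I(W;Z^{N'},S^{N'})\leq\big(E[A]+\lceil\epsilon N\rceil\big)\log q,\qquad N'=N+\lceil\epsilon N\rceil .
\end{equation}

The public blocks carry $mN-o(N)$ queued symbols, so they contribute $(c-m)N+o(N)$ to $A$. For the data blocks, let $t$ be the start of the last unencrypted one, if there is any. The pool is empty at time $t$, so $bt-o(N)$ keys have been spent, each on a different overheard data block. Thus the data blocks contribute at most $(m-b)t+o(N)$.

Hence $A\leq(c-b)N+o(N)$ almost surely, and the same bound holds for $E[A]$ because $A\leq N$. Let $N\rightarrow\infty$ and then $\epsilon\rightarrow0$. We obtain
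\[
R=\rho\log q=C-b\log q,\qquad R_e=R-(c-b)\log q=C-c\log q,
\]
which proves Lemma \ref{L3}.

\subsection*{E. Choice of the parameters}

Take $k=1$, $a=\gamma$ and $(b,m,c)=(1-\gamma)(b',m',c')$. Lemma \ref{L3} gives $\Gamma=\gamma\log q$ and the pair in Theorem \ref{T2} with $(r,r_e)=(m'+c',\,b'+m')$. The choices
\[
(b',m',c')=(\tfrac15,\tfrac15,\tfrac15),\quad(0,\tfrac13,\tfrac13),\quad(0,0,1)
\]
satisfy (\ref{b0}) and give the three vertices of the broken line. Their convex combinations also satisfy (\ref{b0}) and give the other points. At the first vertex, Theorem \ref{T1} supplies the matching upper bound on $C_s$. This proves Theorem \ref{T2}.

\section{Proof of Theorem \ref{T3}}\label{aC}

We keep the conventions of Appendix \ref{aA}. Let $L=I(W;Z^N)$ and $\nu=I(X^N;Y^N|W)$. By Lemma \ref{L1},
\begin{equation}\label{c1}
\nu=I(X^N;Y^N)-I(W;Y^N)\leq NC-H(W)+\eta .
\end{equation}
Since $Y_i$ depends on the other variables only through $X_i$,
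\begin{align}
I(X_i;Y_i|Z^{i-d})&=I(W,Y^{i-d};Y_i|Z^{i-d})+I(X_i;Y_i|W,Y^{i-d},Z^{i-d})\nonumber\\
&\leq\Gamma+I(W,Y^{i-d};Z_i|Z^{i-d})+I(X_i;Y_i|W,Y^{i-d}).\label{c2}
\end{align}
For the first term we used Lemma \ref{L1} with $F=(W,Y^{i-d})$ and $G=Z^{i-d}$. For the second, dropping $Z^{i-d}$ cannot lower the conditional entropy of $Y_i$.

The last two terms of (\ref{c2}) satisfy
\begin{align*}
I(W,Y^{i-d};Z_i|Z^{i-d})&\leq I(W,Y^N;Z^i)-I(W,Y^N;Z^{i-d}),\\
I(X_i;Y_i|W,Y^{i-d})&\leq I(X^N;Y^i|W)-I(X^N;Y^{i-d}|W).
\end{align*}
Sum over the indices $i$ in one residue class modulo $d$. The second line telescopes to at most $\nu$. The first telescopes to at most
\[
I(W,Y^N;Z^N)=L+I(Y^N;Z^N|W)\leq L+\nu,
\]
where we used $Y^N\rightarrow(W,X^N)\rightarrow Z^N$. There are $d$ classes, so (\ref{a1}) with $G_i=Z^{i-d}$ gives
\[
H(W|Z^N)\leq N\Gamma+d(L+2\nu)+\eta .
\]
Substituting $L=H(W)-H(W|Z^N)$ and (\ref{c1}), we obtain
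\[
dH(W)+(d+1)H(W|Z^N)\leq N(\Gamma+2dC)+(2d+1)\eta .
\]
Hence $dR+(d+1)R_e\leq\Gamma+2dC$, which is (\ref{e3}).

\section{Proof of Theorem \ref{T4}}\label{aD}

In Lemma \ref{L3}, take $k=d$, $m=c$ and $b=\theta c$, where $0\leq\theta\leq1$. Put $a=\frac{\gamma}{1-\gamma}(d\theta+d+1)c$, and choose $c>0$ to satisfy the normalization in (\ref{b0}). Then $C-\Gamma=(d\theta+d+1)c\log q$ and $\Gamma=\gamma C$. The achievable pair of Lemma \ref{L3} corresponds to
\[
r=1-\frac{\theta}{d\theta+d+1},\qquad r_e=1-\frac{1}{d\theta+d+1}.
\]
This point satisfies $d(1-r)+(d+1)(1-r_e)=1$. As $\theta$ goes from $0$ to $1$, it moves continuously from $(1,\frac{d}{d+1})$ to $(\frac{2d}{2d+1},\frac{2d}{2d+1})$. At $\theta=1$, Theorem \ref{T3} supplies the matching upper bound on $C_s$.

\section{Proof of Theorem \ref{T5}}\label{aE}

Consider a code with state and output feedback on the original channel $P_{YZ|XS}$, and let $\eta=H(W|Y^N,\mathbf{S})$. Since $H(Y_i|W,Y^{i-1},\mathbf{S})\geq H(Y_i|X_i,S_i)$, we have
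\begin{align*}
H(W)-\eta&=I(W;Y^N|\mathbf{S})\leq\sum_iI(X_i;Y_i|S_i,S_{i-d}),\\
H(W|Z^N,\mathbf{S})-\eta&\leq H(Y^N|Z^N,\mathbf{S})\leq\sum_iH(Y_i|Z_i,S_i,S_{i-d}).
\end{align*}
The chain $X_i\rightarrow S_{i-d}\rightarrow S_i$ still holds, and both summands are concave and continuous in $P_{X_i|S_{i-d}}$. Averaging over $i$ and passing to a limit gives a law $P_{X|\tilde S}$ with
\[
I(X;Y|S,\tilde S)\geq C_s^f,\qquad H(Y|Z,S,\tilde S)\geq C_s^f .
\]
Let $V$ equal $X$ or an erasure symbol according to an independent fair coin, and let $U=V$. Then $I(V;Y|S,\tilde S)$ and $H(Y|V,Z,S,\tilde S)$ are both at least $C_s^f/2$. Hence $C_s^f\leq2\Gamma^f$.

For the example, take the channel of Appendix \ref{aD} with $q=2$, $\gamma=0$ and $\theta=1$. It has $C_s^f\geq C_s=\frac{2d}{2d+1}C>0$. Since $\Gamma=0$, every law in $\mathcal{P}$ has $[D]^+=0$. Since $Y$ is a function of $(X,S)$,
\[
I(V;Y|S,\tilde S)+H(Y|V,Z,S,\tilde S)\leq H(Y|S,\tilde S)=I(X;Y|S,\tilde S)\leq C .
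\]
Thus $\Gamma^f\leq C/2$, so $C_s^f\geq\frac{4d}{2d+1}\Gamma^f$. The first part gives $\Gamma^f>0$.

\end{document}
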